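# Volume Conditions for Admissibility and Inadmissibility of Uniform Prior Estimators of Linear Combinations of Normal Means in a Convex Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X\sim\mathcal N_k(\mu,\Sigma)$, where $\Sigma$ is known and $\mu$ lies in a closed convex cone with nonempty interior. We study admissibility under quadratic loss of the uniform prior generalized Bayes estimator of $\theta=A^t\mu$. Let $M(R)$ be the prior mass of the set on which $\|\theta\|\le R$ and the orthogonal nuisance parameter lies in the unit ball. For every such cone, the estimator is admissible if $M(R)=O(R^{2-\varepsilon})$ for some $\varepsilon>0$, and inadmissible if $\liminf M(R)/R^2>0$ and $\operatorname{rank}A\ge3$. For semialgebraic cones it is admissible if and only if $M(R)=o(R^2)$, apart from one special configuration of rank two. Quadratic growth is thus on the inadmissible side, contrary to the theory without nuisance parameters. For independent nonnegative means every matrix $A$ is classified. In particular, the estimator of any set of pairwise differences is admissible and minimax in every dimension, while that of $(\mu_1+\mu_2,\mu_3)$ is inadmissible.

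*Key words and phrases:* Admissibility, convex cone, generalized Bayes, linear combination, minimaxity, nuisance parameter, restricted parameter, Stein phenomenon, volume growth.

## 1 Introduction

The uniform prior is the standard default for a restricted normal mean. Katz (1961) proved that on a half-line it gives an admissible minimax estimator. Hartigan (2004) proved that on any convex set its risk for the whole vector is at most that of the unbiased estimator, the covariance being the identity. Kubokawa and Strawderman (2011) found that the picture changes when only a set of linear combinations $A^t\mu$ is estimated: for positive means and independent observations, the estimator is minimax exactly when $AA^t$ has no positive off-diagonal element. They asked for admissible minimax estimators of two or more combinations, and for a theory covering general convex cones. This paper treats the admissibility side of both questions for normal distributions.

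Let $X\sim\mathcal N_k(\mu,\Sigma)$ with known positive definite $\Sigma$. Suppose that $\mu\in C$, a closed convex cone with nonempty interior. Let $A$ be a matrix with $k$ rows and rank $\ell\ge1$. We estimate $\theta=A^t\mu$ under the loss $\|\hat\theta-\theta\|^2$, and write $\hat\theta^{GB}$ for the posterior mean under Lebesgue measure on $C$. Admissibility always refers to the parameter space $C$.

When $\ell=k$, admissibility is governed by the recurrence criterion of Brown (1971). Roshka (2026) discusses the form of this criterion as a volume test, and Tsukuma and Kubokawa (2008) treat the Stein phenomenon in polyhedral cones. When $\ell<k$, the loss is singular and Brown's theorem does not apply. Cohen and Sackrowitz (1970) proved admissibility for the larger of two ordered means. Berger (1976a) gave a sufficient condition for one coordinate of a general location vector; it requires a smooth prior and covers a constant prior only for $k\le3$. Berger (1976b) gave conditions on the density and loss under which one nuisance parameter makes the best invariant estimator of two coordinates inadmissible, which does not happen for normal errors and quadratic loss. Brown (1979) developed a heuristic method for problems of this kind.

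To state our result, take a $k\times(k-\ell)$ matrix $B$ of full column rank with $B^t\Sigma A=0$. Then $B^t\mu$ is the nuisance parameter orthogonal to $\theta$. Put
$$M(R)=\operatorname{vol}\{\mu\in C:\ \|A^t\mu\|\le R,\ \|B^t\mu\|\le1\}.$$
The order of growth of $M$ does not depend on the choice of $B$. Call $C$ *invariant* if setting the nuisance parameter to zero, with $\theta$ unchanged, never takes a point out of $C$. Recall that a set is *semialgebraic* if it is a finite Boolean combination of sets given by polynomial inequalities. Polyhedral cones, circular cones and the cone of nonnegative definite matrices are examples.

**Theorem 1.1**

(1) *If, for some $\varepsilon>0$, $M(R)\le R^{2-\varepsilon}$ along a sequence $R\to\infty$, then $\hat\theta^{GB}$ is admissible.*

(2) *Assume that $\liminf_{R\to\infty}M(R)/R^2>0$. Then $\hat\theta^{GB}$ is inadmissible if $\ell\ge3$, and also if $\ell=2$ and $C$ is semialgebraic and not invariant.*

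(3) *Let $C$ be semialgebraic, and exclude the case in which $\ell=2$ and $C$ is invariant. Then $\hat\theta^{GB}$ is admissible if and only if $M(R)/R^2\to0$.*

Since $M(R)=O(R^\ell)$, a single linear combination is estimated admissibly for every $C$, $\Sigma$ and $k$. Part (1) also allows $\ell$ to be arbitrarily large. For polyhedral cones, $M(R)$ has order $R^d$, where $d$ is the dimension of $C\cap\operatorname{range}(\Sigma A)$. For curved cones this dimension does not decide the question. The exponent can be fractional, and the estimator can be inadmissible when $d=1$.

The delicate case is growth of order exactly $R^2$. This is the growth of Lebesgue measure in the plane, which gives an admissible estimator when there is no nuisance parameter. Here the boundary of the cone prevents a proper prior from being cut off quickly in the nuisance directions. We measure this effect by analytic continuation of the marginal density.

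Section 2 proves part (1), and Section 3 proves part (2). Section 4 derives part (3) and classifies all matrices $A$ for independent nonnegative means. That classification shows that both outcomes occur in the excluded case. A geometric lemma is proved in the appendix.

## 2 A Sufficient Condition for Admissibility

### 2.1 Canonical form and the Bayes risk difference

Replacing $X$, $C$, $A$ by $\Sigma^{-1/2}X$, $\Sigma^{-1/2}C$, $\Sigma^{1/2}A$, we may assume that $\Sigma=I$. Let $V=\operatorname{range}A$. Write $x=x_V+x_\perp$ for the orthogonal decomposition, $\nabla_V$ for the gradient along $V$, and $|\cdot|$ for the Euclidean norm. The letters $K$ and $c$ denote positive constants which may change from line to line. They may depend on the problem and on fixed parameters, but never on a prior or on a varying point or scale.

Up to constant factors, $M(R)=\operatorname{vol}\{\mu\in C:|\mu_V|\le R,\ |\mu_\perp|\le1\}$, and we use this version. Define
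$$Y=\{\mu_V:\mu\in C,\ |\mu_\perp|\le1\},\qquad M_0(R)=\operatorname{vol}_\ell\{y\in Y:|y|\le R\}.$$
The set $Y$ is closed and convex, contains $0$, has interior in $V$, and has recession cone $C\cap V$.

Clearly $M\le KM_0$. Conversely, add a unit ball contained in $C$ to the points $\mu$ in the definition of $Y$. This shows that $\{\mu\in C:|\mu_V|\le R+K,\ |\mu_\perp|\le K\}$ has volume at least $cM_0(R)$. By homogeneity, $M(R)\asymp M_0(R)$ for $R\ge1$.

Let $\varphi$ be the $\mathcal N_k(0,I)$ density. For a nonzero finite measure $G$ on $C$, put
$$m(x)=\int_C\varphi(x-\mu)\,d\mu,\qquad m_G(x)=\int\varphi(x-\mu)\,G(d\mu),\qquad f=m_G/m.$$
Then $\hat\theta^{GB}=A^t\{X+\nabla\log m(X)\}$, and its risk is bounded on $C$ by Hartigan's theorem. The Bayes estimator for $G$ differs from it by $A^t\nabla\log f$. Hence the difference of their Bayes risks lies between two constant multiples of
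$$\Delta(G)=\int H(x)\,dx,\qquad H=\frac{m|\nabla_Vf|^2}{f}=4m\,|\nabla_V\sqrt f|^2 .$$

We need a few elementary facts. Symmetrizing in $\beta$ gives
$$(1+|z|^2)\varphi(z)\le K\int_{|\beta|\le1}\varphi(z+\beta)\,d\beta. \tag{2.1}$$
Let $p$ be the point of $C$ nearest to $x$, and let $\lambda=\lambda(x)=p-x$. Then $\lambda\cdot p=0$, and $\lambda$ belongs to $C^*=\{b:b\cdot\mu\ge0\text{ for all }\mu\in C\}$. Thus
$$\varphi(x-\mu)=\varphi(p-\mu)\exp\{-\lambda\cdot\mu-|\lambda|^2/2\},\qquad m_G(x)\le e^{-|\lambda|^2/2}m_G(p). \tag{2.2}$$
Likewise $m(x)\le e^{-|\lambda|^2/2}$. Since $p+C\subset C$, the function $m$ is bounded away from zero within any fixed distance of $C$. It is log-concave, so $-I\le\nabla^2\log m\le0$. Therefore
$$|\nabla\log m(x)|\le K(1+|x-\mu|)\qquad\text{for all }\mu\in C. \tag{2.3}$$

The next lemma is a form of the classical criteria of Blyth (1951) and Stein (1955).

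**Lemma 2.1** (1) *Suppose that $\Delta(G_j)\to0$ for finite measures $G_j$ on $C$ whose densities are uniformly bounded away from zero on a fixed set of positive volume. Then $\hat\theta^{GB}$ is admissible.*

(2) *If $\Delta(G)\ge c\,G(\{0\})$ for all finitely supported $G$ on $C$, then $\hat\theta^{GB}$ is inadmissible.*

**Proof.** If an estimator dominates $\hat\theta^{GB}$, the average of the two has strictly smaller risk than $\hat\theta^{GB}$ at every point. This bounds $\Delta(G_j)$ away from zero and proves (1).

For (2), choose $c_1>0$ so that the Bayes risk difference is always at least $c_1G(\{0\})$. Let $r(\mu)$ be the risk of $\hat\theta^{GB}$, lowered by $c_1$ at $\mu=0$. Let $\mathcal D_\mu$ be the set of estimators in $L^2(\varphi)$ with risk at most $r(\mu)$ at $\mu$. These sets are convex, and closed by Fatou's lemma. The set $\mathcal D_0$ is bounded, hence weakly compact.

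For a finite set $\Omega\subset C$ containing $0$, the vectors in $\mathbb R^\Omega$ which majorize some risk function form a convex set, closed by the same compactness. If this set did not contain $r|_\Omega$, separation would give a measure $G$ on $\Omega$ with Bayes risk greater than $\int r\,dG$. This contradicts the choice of $c_1$. Thus the $\mathcal D_\mu$ have the finite intersection property, and a common element dominates $\hat\theta^{GB}$. ∎

### 2.2 Subquadratic growth

We would like a prior for which $f$ is a prescribed function $U$ that is nearly constant along $V$. The density $U1_C$ does not achieve this near the boundary of $C$. Adjusting a sequence of priors to cancel nuisance terms is in the spirit of Berger (1976a) and Brown (1979). In a cone it can be done to any order, by using small translations into the cone.

**Proposition 2.1** *Part (1) of Theorem 1.1 holds.*

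**Proof.** Let $R\to\infty$ along the given sequence. Put $L=R^{\varepsilon/k}$, $\eta=L^{-1/2}$ and
$$U(x)=\Big(1+\frac{|x_\perp|^2}{L^2}+\frac{|x_V|^2}{L^2R^2}\Big)^{-k}.$$
Then $|\partial^\alpha U|\le K_\alpha L^{-|\alpha|}U$, $|\nabla_VU|\le KU/(LR)$ and $U(x+z)\le e^{k|z|}U(x)$. Dyadic decomposition and homogeneity give
$$\int_CU\le K\sum_{j\ge0}2^{-2kj}(2^jL)^kM(R)\le KL^kM(R)\le KR^2. \tag{2.4}$$

Fix an integer $n>2k/\varepsilon$. Choose points $a_0=0,a_1,\dots,a_J$ of $C$ at which interpolation by polynomials of degree at most $n$ is uniquely solvable. For example, take the points $\sum\alpha_iu_i$ with $|\alpha|\le n$, for a basis $u_1,\dots,u_k$ contained in $C$. Put $b_j=\eta a_j$, and define $c_j(\mu)$ by
$$\sum_jc_j(\mu)\,b_j^\alpha=\partial^\alpha U(\mu),\qquad|\alpha|\le n.$$
Dividing these equations by $\eta^{|\alpha|}$ shows that $|c_0-U|+\sum_{j\ge1}|c_j|\le K\eta U$. Define
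$$g(\mu)=\sum_je^{|b_j|^2/2}\,c_j(\mu-b_j)\,1_C(\mu-b_j).$$
Because $C+b_j\subset C$, the function $g$ vanishes outside $C$, and $|g-U|\le K\eta U$ on $C$. For large $R$ it is therefore the density of a finite measure $G$, with $g\ge U/2$ on $C$.

A change of variables gives $m_G=mU+E$, where
$$E(x)=\int_C\varphi(x-\mu)\,r_\mu(x-\mu)\,d\mu,\qquad r_\mu(z)=\sum_jc_j(\mu)e^{b_j\cdot z}-U(\mu+z).$$
All derivatives of $r_\mu$ of order at most $n$ vanish at $0$. By Taylor's theorem,
$$|r_\mu(z)|+|\nabla r_\mu(z)|\le K\eta^{n+1}U(\mu)e^{K|z|}.$$
Since $m\nabla_Vf=m\nabla_VU+\nabla_VE-E\,\nabla_V\log m$, it follows from (2.3) that
$$|m\nabla_Vf|(x)\le K\Big(\frac1{LR}+\eta^{n+1}\Big)\int_C\varphi(x-\mu)e^{K|x-\mu|}U(\mu)\,d\mu .$$
Now $H=|m\nabla_Vf|^2/m_G$ and $g\ge U/2$. The Cauchy–Schwarz inequality and (2.4) give
$$\Delta(G)\le K\{(LR)^{-2}+L^{-n-1}\}R^2\longrightarrow0 .$$
Lemma 2.1(1) completes the proof. ∎

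## 3 Inadmissibility under Quadratic Growth

In this section we assume that $M_0(R)\ge cR^2$ for $R\ge1$. Then $Y$ is unbounded, so $C\cap V$ contains a unit vector $\omega$. We shall verify the condition of Lemma 2.1(2).

Call the sets $x+V$ *leaves*. Within one leaf, bringing $f$ down to zero over a distance $2^t$ contributes at least a multiple of $1/t$ to $\Delta(G)$. This bound tends to zero, so it does not suffice. We show, however, that if $f$ is large on a leaf at about that distance, then it is large on a segment of leaves of length $t^{5/4}$. Since $5/4>1$, the two facts can be iterated.

### 3.1 Comparison within a leaf

Define
$$F(x)=\int_{|\beta|\le1}m_G(x+\beta)\,d\beta,\qquad \Delta_x=\int_{|\xi_\perp-x_\perp|\le1}H(\xi)\,d\xi,\qquad \Gamma(t)=\sum_{0\le i\le t}\frac{4^i}{M_0(2^i)} .$$
By (2.1), $m_G\le KF$.

**Lemma 3.1** *Let $x$ and $x'$ lie in the same leaf, within a fixed distance of $C$, and let $|x-x'|\le2^t$ for an integer $t\ge0$. Then*
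$$F(x)\le KF(x')+K\Gamma(t)\Delta_x .$$
*If $\Gamma(\infty)<\infty$, then $F(x)\le K\Delta(G)$.*

**Proof.** Let $Q_i=2^{i+2}\omega+\{y\in Y:|y|\le2^i\}$, a subset of $Y$ of volume $M_0(2^i)$. For $|\beta|\le1$, let $h(y)=\sqrt{f(x+\beta+y)}$ on $V$, and let $[h]_Q$ be its root mean square on a set $Q$.

The Poincaré inequality holds on a bounded convex domain $W$ with constant $(\operatorname{diam}W)^2$; see Bebendorf (2003). Comparing with the mean of $h$ on $W$, we get, for $Q,Q'\subset W$,
$$\big|[h]_Q-[h]_{Q'}\big|^2\le\frac{4(\operatorname{diam}W)^2}{\min(\operatorname{vol}Q,\operatorname{vol}Q')}\int_W|\nabla h|^2. \tag{3.1}$$
Apply this to the convex hulls of $Q_i\cup Q_{i+1}$. They have diameter at most $K2^i$ and lie in $\{3\cdot2^i\le\omega\cdot y\le10\cdot2^i\}$, so they have bounded overlap. All points $x+\beta+y$ involved are within a fixed distance of $C$, where $m\asymp1$. The Cauchy–Schwarz inequality gives
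$$\big|[h]_{Q_0}-[h]_{Q_t}\big|^2\le K\Gamma(t)\int_VH(x+\beta+y)\,dy. \tag{3.2}$$
The same bound holds between $x'-x+Q_0$ and $x'-x+Q_t$. By one more use of (3.1), it holds between $Q_t$ and $x'-x+Q_t$.

The integral over $\beta$ of the right side of (3.2) is at most $K\Gamma(t)\Delta_x$. Integration along segments gives $\int|h(0)-h(y)|^2d\beta\le K\Delta_x$ for $y\in Q_0$, and similarly at $x'$. These bounds prove the first assertion. For the second, let $t\to\infty$ in (3.2) and note that $m_G$ vanishes at infinity. ∎

Call a positive integer $t$ *narrow* if $M_0(2^t)\le2^{5t/2}$. If $t$ is the first narrow integer not less than a number $a\ge1$, then
$$\Gamma(1.1t)\le Ka. \tag{3.3}$$
Indeed, all terms of $\Gamma$ are bounded, which settles the case $t<a+1$. Otherwise the terms with $a\le i<t$ are at most $2^{-i/2}$, and those with $t\le i\le1.1t$ are at most $2^{2.2t-2.5(t-1)}$.

### 3.2 A spreading condition implying inadmissibility

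Put $D=t^{5/4}$, and define
$$\langle x\rangle=1+|x_\perp|+\log(1+|x|),\qquad N_G=\sup_{x\in\mathbb R^k}\frac{m_G(x)}{\langle x\rangle^2}<\infty .$$
For a constant $K_0$, let
$$\mathcal L_t(x)=\{\xi\in x+V:\ \operatorname{dist}(\xi,C)\le K_0,\ \ t\le|\xi|\le2^{1.05t}\}.$$
Consider the following condition.

**(SP)** There are constants $K_0$ and $K$ with the following property. Let $t$ be narrow and sufficiently large, let $G$ be finitely supported, and let $x\in C$ satisfy
$$|x_\perp|\le t^{9/8},\qquad\log(1+|x|)\le t^{9/10}. \tag{3.4}$$
Then there is $x'\in C$ with $|x'_\perp|\le KD$, $|x'|\le2^{1.05t}$ and $\Delta_{x'}\le K\Delta(G)/D$, such that $\mathcal L_t(x)$ and $\mathcal L_t(x')$ are nonempty and
$$\inf_{\mathcal L_t(x)}F\le K\sup_{\mathcal L_t(x')}F+t^{-1}\{N_G+\Delta(G)\}. \tag{3.5}$$

**Proposition 3.1** *If $M_0(R)\ge cR^2$ for $R\ge1$ and* (SP) *holds, then $\hat\theta^{GB}$ is inadmissible.*

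**Proof.** Since $m_G(0)\ge\varphi(0)G(\{0\})$, it suffices to prove that $m_G(0)\le K\Delta(G)$. If only finitely many integers are narrow, then $\Gamma(\infty)<\infty$ and Lemma 3.1 applies.

Otherwise, let $t_*$ be large; the constants below do not depend on it. Given $x_0\in C$, let $t_0$ be the first narrow integer not less than $t_*+\langle x_0\rangle^2$. Let $t_{j+1}$ be the first one not less than $t_j^{9/8}$. Let $x_{j+1}$ be the point supplied by (SP) for $(t_j,x_j)$. Condition (3.4) persists, because $(9/8)^2>5/4$ and $(9/8)(9/10)>1$.

Put $I_j=\inf_{\mathcal L_{t_j}(x_j)}F$. Lemma 3.1 and (3.3) give
$$\sup_{\mathcal L_{t_j}(x_{j+1})}F\le KI_{j+1}+Kt_j^{9/8}t_j^{-5/4}\Delta(G).$$
Hence, by (3.5),
$$I_j\le KI_{j+1}+Kt_j^{-1/8}\{N_G+\Delta(G)\}.$$
The $t_j$ grow at least doubly exponentially and $F$ has Gaussian decay, so $K^jI_j\to0$. Summation yields $I_0\le Kt_*^{-1/8}\{N_G+\Delta(G)\}$. Another application of Lemma 3.1 and (3.3) gives, for every $x_0\in C$,
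$$m_G(x_0)\le K(t_*+\langle x_0\rangle^2)\Delta(G)+Kt_*^{-1/8}N_G .$$

By (2.2) and $\langle p\rangle\le\langle x\rangle+|\lambda|$, this bound extends to all of $\mathbb R^k$. Thus $N_G\le Kt_*\Delta(G)+Kt_*^{-1/8}N_G$. Fixing $t_*$ large, we obtain $m_G(0)\le N_G\le K\Delta(G)$. ∎

### 3.3 The marginal density outside the cone

The next two lemmas hold for any closed convex cone with nonempty interior and any nonzero finite $G$ on it. Their constants do not depend on the cone.

Since $m$ has Gaussian decay, a bound of order $e^{-ct}$ on $\int H$ directly controls $\nabla_Vf$ only up to a distance of order $t^{1/2}$ from $C$. Analyticity extends this range.

**Lemma 3.2** *Fix $c_0,K_1>0$ and $n\ge2$. Let $z\in C$ satisfy $m(z)\ge c_0$, and let $v$ be a unit vector. Suppose that, on the ball $\Omega$ of radius $2t^n$ about $z$,*
$$m_G\le S,\qquad\int_\Omega\frac{m(\partial_vf)^2}{f}\le e^{-c_0t}S .$$
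*Then, for large $t$,*
$$|\partial_vf(x)|\le S\exp(-ct^{1/4})\qquad\text{whenever }|x-z|\le t^n\text{ and }\operatorname{dist}(x,C)\le K_1t^{5/4}.$$
*Both $c$ and the threshold for $t$ depend only on $k,c_0,K_1,n$.*

**Proof.** Let $J=m\,\partial_vm_G-m_G\,\partial_vm=m^2\partial_vf$. By (2.1), $|J|+|\nabla J|\le KS$ within distance $2t^n-1$ of $z$. The assumptions also give $\int_\Omega J^2\le e^{-c_0t}S^2$. Integrating $J^2$ over the ball of radius $|J(\xi)|/(2KS)$ about $\xi$, we get
$$|J(\xi)|\le KSe^{-2r_0^2}\quad\text{for }|\xi-z|\le t^n,\qquad\text{where }r_0^2=\frac{c_0t}{2(k+2)} . \tag{3.6}$$

Write $x=p-r\nu$, where $p$ is the nearest point of $C$ and $r=\operatorname{dist}(x,C)$; take $\nu=0$ if $r=0$. The segment from $p$ to $x$ lies within $t^n$ of $z$. For $\operatorname{Re}\zeta\ge0$, define
$$a_G(\zeta)=\int\varphi(p-\mu)e^{-\zeta\nu\cdot\mu}G(d\mu),\qquad b_G(\zeta)=\int v\cdot(\mu-p)\,\varphi(p-\mu)e^{-\zeta\nu\cdot\mu}G(d\mu).$$
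Define $a$ and $b$ in the same way from Lebesgue measure on $C$, and put $W=ab_G-a_Gb$. By (2.2),
$$W(s)=e^{s^2}J(p-s\nu)\quad(0\le s\le r),\qquad\partial_vf(x)=W(r)/a(r)^2 .$$
Because $\nu\cdot\mu\ge0$ on $C$, the function $W$ is holomorphic in the right half-plane. It is bounded there by $KS$, by (2.1). By (3.6), $|W|\le KSe^{-r_0^2}$ on $[0,\min(r,r_0)]$.

Suppose that $r>r_0$. The map $\zeta\mapsto(\zeta^2-r_0^2)^{1/2}$ takes the half-plane slit along $(0,r_0]$ onto the half-plane, and takes the slit to $[-ir_0,ir_0]$. So the harmonic measure of the slit at $r$ is $(2/\pi)\arcsin(r_0/r)$. The two-constants theorem (Ransford, 1995) gives
$$|W(r)|\le KS\exp\{-2r_0^3/(\pi r)\}.$$
Whether or not $r>r_0$, we therefore have $|W(r)|\le KS\exp(-ct^{1/4})$.

Finally, $m(z)\ge c_0$ implies that the part of $C$ within distance $K$ of $z$ has volume at least $c$. Contract this part toward $p$ by the factor $t^{-n-2}$. Its image lies in $C$ within $2t^{-2}$ of $p$, so $a(r)\ge ct^{-k(n+2)}$. This proves the lemma. ∎

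**Lemma 3.3** *If $b\in C^*$ and $\lambda(x)-2b\in C^*$, then $f(x)\le2^kf(x+b)$.*

**Proof.** Write $f=\psi_G/\psi$, where $\psi_G(x)=\int e^{x\cdot\mu-|\mu|^2/2}G(d\mu)$ and $\psi$ corresponds to Lebesgue measure on $C$. Clearly $\psi_G(x+b)\ge\psi_G(x)$. On the other hand,
$$\psi(x+b)\le e^{|p|^2/2}\int_Ce^{-|\mu-p|^2/2-\lambda\cdot\mu/2}d\mu\le2^ke^{|p|^2/2}\int_Ce^{-|\mu'-p|^2/2-\lambda\cdot\mu'}d\mu'=2^k\psi(x),$$
by the substitution $\mu'=(\mu+p)/2$. ∎

We also use two known one-dimensional inequalities. Let $w=e^{-u}$ be a probability density on $\mathbb R$ or $(0,\infty)$, with $u''\ge\sigma^{-2}$. Then
$$\operatorname{Var}_w h\le\sigma^2E_w[h'^2],\qquad|\operatorname{Cov}_w(s,h(s))|\le\sigma^2E_w|h'| . \tag{3.7}$$
The first is due to Brascamp and Lieb (1976). For the second, the covariance equals $\int h'(s)\kappa(s)\,ds$, where
$$0\le\kappa(s)=\iint_{a<s<b}(b-a)w(a)w(b)\,da\,db\le\sigma^2\iint_{a<s<b}\{u'(b)-u'(a)\}w(a)w(b)\,da\,db\le\sigma^2w(s).$$

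### 3.4 Verification of the spreading condition

The plan is to leave $C$ along a leaf by Lemma 3.2, move to another leaf by Lemma 3.3, and return to $C$ along the new leaf. If $C$ is curved, a leaf may meet its boundary at an exponentially small angle, and the way out is then too long. We shorten it by adding normal noise in a direction $v\in V$ and rescaling.

For a unit vector $v$ and $\Lambda\ge2$, let $T$ be the linear map which divides $v$ by $\Lambda$ and fixes $v^\perp$. The following lemma is proved in the appendix.

**Lemma 3.4** *Under the assumptions of Theorem 1.1(2), there are a unit vector $\omega\in C\cap V$ and constants $c>0$, $n\ge2$ with the following property. For each large narrow $t$ there is $R\le2^tD$ such that, for every $\rho\in[R,2R]$ and every $x\in C$ satisfying* (3.4), *one can find $z\in x+V$, $q\in C$, a unit vector $v\in V\cap\omega^\perp$ and $\Lambda\in[2,e^{-ct}R]$ for which:*

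(G1) *$\operatorname{dist}(z,C)\le1$, $\omega\cdot z=\rho$ and $|z|\le2\rho$;*

(G2) *$|q_\perp|\le2D$, and $(q-z)_V=s_0\Lambda v$ with $cD\le s_0\le t^n$;*

(G3) *no $p\in C$ satisfies both $|p_\perp|\le cD$ and $|T(p-q)_V|\le cD$.*

**Proposition 3.2** *Under the assumptions of Theorem 1.1(2), condition* (SP) *holds. Hence $\hat\theta^{GB}$ is inadmissible.*

**Proof.** **[1] Choice of a location.** Averaging over $[R,2R]$, choose $\rho$ such that the slab $Z=\{\xi:|\omega\cdot\xi-\rho|\le t^{n+2}\}$ satisfies $\int_ZH\le2t^{n+2}\Delta(G)/R$. Take $z,q,v,\Lambda$ from Lemma 3.4. Then, with a smaller $c$,
$$\Lambda\int_ZH\le e^{-ct}\Delta(G). \tag{3.8}$$
By (G1), (G2) and convexity of the distance function, $\operatorname{dist}(z+sv,C)\le1+3D/s_0\le K$ for $0\le s\le\Lambda$. These points belong to $\mathcal L_t(x)$ if $K_0$ is large.

**[2] Addition of noise.** Let $\gamma$ be the $\mathcal N(0,\sigma^2)$ density, with $\sigma^2=\Lambda^2-1$. Define
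$$\tilde m_G(T\xi)=\int m_G(\xi+sv)\gamma(s)\,ds,\qquad\tilde m(T\xi)=\int m(\xi+sv)\gamma(s)\,ds,\qquad\tilde f=\tilde m_G/\tilde m .$$
The convolution of $\varphi(\cdot-\mu)$ with $\gamma$ along $v$ equals $\Lambda^{-1}\varphi(T\xi-T\mu)$ at $\xi$. Hence $\tilde m$ is the standard normal marginal of Lebesgue measure on the cone $\tilde C=TC$, and $\tilde m_G$ is that of a finite measure on $\tilde C$.

Let $w(s)$ be the density proportional to $m(\xi+sv)\gamma(s)$. It satisfies (3.7), since $m$ is log-concave. Differentiation gives
$$(\partial_v\tilde f)(T\xi)=\Lambda\sigma^{-2}\operatorname{Cov}_w(s,f(\xi+sv)).$$
By (3.7) and the Cauchy–Schwarz inequality,
$$\frac{\tilde m(\partial_v\tilde f)^2}{\tilde f}(T\xi)\le\Lambda^2\int H(\xi+sv)\gamma(s)\,ds .$$
The slab $Z$ is preserved by $T$ and by translation along $v$. By (3.8),
$$\int_Z\tilde m(\partial_v\tilde f)^2/\tilde f\le\Lambda\int_ZH\le e^{-ct}\Delta(G). \tag{3.9}$$

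Since $\gamma\ge c/\Lambda$ on $[0,\Lambda]$, step [1] gives
$$\tilde m(Tz)\ge c,\qquad\inf_{\mathcal L_t(x)}F\le K\int_{|\beta|\le1}\tilde m_G(T(z+\beta))\,d\beta .$$
Choose $\beta$ maximizing the integrand, and project $T(z+\beta)$ onto $\tilde C$. By (2.2), we obtain $\tilde z_0\in\tilde C$ with
$$|\tilde z_0-Tz|\le3,\qquad\inf_{\mathcal L_t(x)}F\le K\tilde m_G(\tilde z_0)\le K\tilde f(\tilde z_0). \tag{3.10}$$

The part of $\tilde C$ within distance $K$ of $\tilde z_0$ has volume at least $c$, so $\tilde m(\tilde z_0)\ge c$. The definition of $N_G$ gives $\tilde m_G\le Kt^{2n+2}N_G$ within distance $2t^{n+1}$ of $\tilde z_0$. In view of (3.9), Lemma 3.2 applies to $\tilde C$ at $\tilde z_0$, with exponent $n+1$ and $S=t^{2n+3}\{N_G+\Delta(G)\}$.

**[3] Passage to other leaves.** Put $\tilde x=\tilde z_0+s_0v$. Let $\tilde p$ be the nearest point of $\tilde C$, and let $\lambda=\tilde p-\tilde x$. By (G2),
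$$Tq-\tilde x=(q-z)_\perp+(Tz-\tilde z_0).$$
So $|\lambda|\le KD$, and the projection inequality $\lambda\cdot(Tq-\tilde p)\ge0$ gives
$$|\lambda|^2\le3D|\lambda_\perp|+3|\lambda| .$$
By (G3) applied to $T^{-1}\tilde p$, either $|\lambda_\perp|\ge cD-t^{9/8}-3$ or $|\lambda|\ge cD-3$. In both cases, with a new constant,
$$|\lambda_\perp|\ge cD. \tag{3.11}$$

For $0\le\tau\le1/2$, let
$$\tilde z_\tau=(1-\tau)\tilde z_0+\tau\tilde p=\tilde x+\tau\lambda-(1-\tau)s_0v\ \in\tilde C .$$
By convexity, $\tilde C$ has volume at least $c$ within distance $K$ of $\tilde z_\tau$, so $\tilde m(\tilde z_\tau)\ge c$.

The segments $[\tilde z_0,\tilde x]$ and $[\tilde z_\tau,\tilde x+\tau\lambda]$ are parallel to $v$, have length at most $t^n$, and stay within $KD$ of $\tilde C$. Apply Lemma 3.2 along them, and Lemma 3.3 at $\tilde x$ with $b=\tau\lambda$. This gives
$$\tilde f(\tilde z_0)\le K\tilde m_G(\tilde z_\tau)+t^{-2}\{N_G+\Delta(G)\}. \tag{3.12}$$

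The points $z_\tau=T^{-1}\tilde z_\tau$ belong to $C$, and $(z_\tau)_\perp=(z_0)_\perp+\tau\lambda_\perp$. Therefore $\int_0^{1/2}\Delta_{z_\tau}d\tau\le2\Delta(G)/|\lambda_\perp|$. By (3.11), we can choose $x'=z_\tau$ with $\Delta_{x'}\le K\Delta(G)/D$. Also $|x'_\perp|\le KD$ and $|x'-z|\le\Lambda t^{n+1}=o(\rho)$, so $x'$ has the size required in (SP).

**[4] Removal of the noise.** We have $\tilde m(Tx')\ge c$, and $m$ is small far from $C$. Hence, for a large constant $K_0$, the set
$$I=\{s:|s|\le K_0\Lambda,\ \operatorname{dist}(x'+sv,C)\le K_0\}$$
satisfies $\int_I\gamma\ge c$. The points $x'+sv$ with $s\in I$ lie in $\mathcal L_t(x')$.

For $|\beta|\le1$, the weight $m(x'+\beta+sv)\gamma(s)$ has total mass at most one, and mass at least $c$ on $I$. Apply the variance inequality in (3.7) to $\sqrt f$, and use $\gamma\le1/\sigma$. This gives
$$\int m_G(x'+\beta+sv)\gamma(s)\,ds\le K\int_Im_G(x'+\beta+sv)\gamma(s)\,ds+K\Lambda\int H(x'+\beta+sv)\,ds .$$
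Integrating over $\beta$ and using $m_G\le KF$, we obtain
$$\tilde m_G(Tx')\le K\sup_{\mathcal L_t(x')}F+K\Lambda\int_ZH .$$
Together with (3.8), (3.10) and (3.12), this proves (3.5) for large $t$. ∎

## 4 Necessary and Sufficient Conditions in Specific Cones

### 4.1 Semialgebraic cones

We use two standard facts (Bochnak, Coste and Roy, 1998). Sets defined from semialgebraic sets by quantifiers are semialgebraic. A positive semialgebraic function on a half-line is asymptotic to $\kappa R^\alpha$, for some $\kappa>0$ and rational $\alpha$.

The volume of a convex body is comparable with that of its largest inscribed simplex. If $C$ is semialgebraic, the latter volume for $\{y\in Y:|y|\le R\}$ is a semialgebraic function of $R$. Hence $M(R)\asymp R^\alpha$ for a rational $\alpha\in[0,\ell]$. Propositions 2.1 and 3.2 now give part (3) of Theorem 1.1, in the following form.

**Proposition 4.1** *Let $C$ be semialgebraic, and exclude the case in which $\ell=2$ and $C$ is invariant. Then $\hat\theta^{GB}$ is admissible if and only if $\alpha<2$.*

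**Example 4.1 (Polyhedral cones)** By Hoffman (1952), the distance from a point to a nonempty polyhedron is at most a constant times the largest violation of its constraints. The constant depends only on the coefficient matrix. Thus $Y$ lies within a bounded distance of $C\cap V$. It also contains the sum of $C\cap V$ and a ball of $V$. In the original coordinates, therefore,
$$\alpha=d=\dim\{C\cap\operatorname{range}(\Sigma A)\}.$$
Outside the excluded case, $\hat\theta^{GB}$ is admissible if and only if $d\le1$.

**Example 4.2 (Nonnegative definite matrices)** Let $\mu$ be an $n\times n$ nonnegative definite matrix. Suppose that its entries on and above the diagonal are observed with independent normal errors of known variances.

If $\theta$ consists of all the off-diagonal entries, then $Y$ is bounded. Hence $\hat\theta^{GB}$ is admissible for every $n$.

If $\theta=(a,b)\in\mathbb R\times\mathbb R^{n-1}$ is the first row, then $Y$ lies between two paraboloids $\{|b|^2\le ca\}$ and $\{|b|^2\le Ka\}$. So $\alpha=(n+1)/2$, and $\hat\theta^{GB}$ is admissible if and only if $n\le2$. Here $C\cap V$ is a single ray for every $n$, and $n=3$ is the case of exactly quadratic growth.

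### 4.2 Independent nonnegative means

We now take $C=[0,\infty)^k$ and $\Sigma$ diagonal. This is the normal case of the model of Kubokawa and Strawderman (2011). The results below also hold for the open orthant, by the averaging argument in Lemma 2.1(1). Standardization preserves $C$, and $d=\dim(C\cap\operatorname{range}A)$.

**Proposition 4.2** *For independent normal observations with nonnegative means and known variances, $\hat\theta^{GB}$ is admissible if and only if $d\le1$ or $A$ has exactly two nonzero rows.*

**Proof.** By Example 4.1 and parts (1) and (2) of Theorem 1.1, only the case $d=\ell=2$ remains. In this case $A$ has exactly two nonzero rows if and only if $V$ is a coordinate plane.

Suppose that $V$ is the plane of the first two coordinates. In the manner of Brown and Hwang (1982), let $G$ have density $h(\mu_1,\mu_2)^2$ times a fixed probability density for the other coordinates. The posterior for the uniform prior is a product of truncated normal laws. The covariance inequality in (3.7), with $\sigma=1$, and the Cauchy–Schwarz inequality therefore give $\Delta(G)\le4\int_{[0,\infty)^2}|\nabla h|^2$. This tends to zero as $R\to\infty$ for $h(y)=\min\{1,(1-\log|y|/\log R)_+\}$. Lemma 2.1(1) gives admissibility.

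Suppose next that $V$ is not a coordinate plane. Let $\omega,\omega'$ be unit vectors along the two edges of $C\cap V$. There are indices $i,j$ with $\omega_i=0<\omega'_i$ and $\omega'_j=0<\omega_j$. The coordinate vectors $e_i,e_j$ cannot both lie in $V$, so we may assume that $e_i\notin V$. We verify (SP) without adding noise.

Given $x$ satisfying (3.4), Hoffman's bound yields $x_0\in C\cap(x+V)$ with $|x_0|\le Kt^{9/8}$. Choose $\rho\in[2^t,2^{t+1}]$ such that the integral of $H$ over $\{|\omega\cdot\xi-\rho|\le t^3\}$ is at most $2t^32^{-t}\Delta(G)$. Put $z=x_0+\rho\omega$. By (2.2), there is $z_0\in C$ with $|z_0-z|\le1$ and $F(z)\le Km_G(z_0)$.

The $i$th coordinate of $\xi=z_0-D\omega'$ is at most $-cD$, and $\lambda(\xi)$ is the vector of negative parts of $\xi$. So Lemma 3.3 applies at $\xi$ with $b=\tau cDe_i$, for $0\le\tau\le1/2$. Lemma 3.2 applies along $[z_0,\xi]$ and $[z_0+b,\xi+b]$, with $v=\omega'$, $n=2$ and $S=t^5\{N_G+\Delta(G)\}$. Hence
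$$F(z)\le KF(z_0+b)+t^{-1}\{N_G+\Delta(G)\}.$$
Since $(e_i)_\perp\ne0$, averaging over $\tau$ gives a point $x'=z_0+b\in C$ with $\Delta_{x'}\le K\Delta(G)/D$. Thus (SP) holds, and Proposition 3.1 gives inadmissibility. ∎

By Proposition 2.3 of Kubokawa and Strawderman (2011), $\hat\theta^{GB}$ is minimax in this model if and only if $(AA^t)_{ij}\le0$ for all $i\ne j$. Assume this, and permute the coordinates so that $AA^t$ is block diagonal with irreducible blocks. By the Perron–Frobenius theorem, a singular block has a strictly positive null vector, so its range contains no nonzero nonnegative vector. A nonsingular block has full range. Since $\operatorname{range}A=\operatorname{range}AA^t$, the number $d$ is the total order of the nonsingular blocks. We have proved the following.

**Proposition 4.3** *In the model of Proposition 4.2, $\hat\theta^{GB}$ is both admissible and minimax if and only if the following two conditions hold:*

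(1) *$(AA^t)_{ij}\le0$ for all $i\ne j$;*

(2) *the nonsingular irreducible blocks of $AA^t$ have total order at most one, or $A$ has exactly two nonzero rows.*

**Example 4.3** For any collection of differences $\mu_i-\mu_j$, the matrix $AA^t$ is a graph Laplacian, and all its blocks are singular. This and some other cases are shown below, for $k\ge4$.

| $\theta$ | $d$ | Minimax | Admissible |
|---|---|---|---|
| any set of differences $\mu_i-\mu_j$ | 0 | yes | yes |
| $\mu_1+\dots+\mu_k$ | 1 | no | yes |
| $(\mu_1-\mu_2,\ \mu_3)$ | 1 | yes | yes |
| $(\mu_3,\ \mu_4)$ | 2 | yes | yes |
| $(\mu_1+\mu_2,\ \mu_3)$ | 2 | no | no |
| $(\mu_1-\mu_2,\ \mu_3,\ \mu_4)$ | 2 | yes | no |

In the fourth and fifth rows, $\ell=2$ and $C$ is invariant. So the order of growth of $M$ cannot decide the case excluded from Theorem 1.1(3).

## 5 Concluding Remarks

For semialgebraic cones, apart from invariant cones with $\ell=2$, admissibility of $\hat\theta^{GB}$ is decided by the growth of the prior mass in the directions of interest. The estimator is admissible exactly when this growth is slower than quadratic. For independent nonnegative normal means, Proposition 4.3 lists all matrices for which the uniform prior itself supplies an admissible minimax estimator of the kind sought by Kubokawa and Strawderman (2011).

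The following problems are not settled here.

(1) When $\ell=2$ and $C$ is invariant, we have a classification only for independent nonnegative means.

(2) For cones which are not semialgebraic, rates such as $M(R)\asymp R^2/\log R$ fall between parts (1) and (2) of Theorem 1.1. Quadratic growth with $\ell=2$ is also left open for these cones.

(3) The inadmissibility proof establishes the existence of a dominating estimator, but gives no formula for one.

(4) Normality is used in both halves of the proof. The corresponding criterion for other location families remains to be found.

## A Proof of Lemma 3.4

We repeatedly use the identity $aY=\{\mu_V:\mu\in C,\ |\mu_\perp|\le a\}$ for $a>0$. Throughout, $t$ is large.

**[1] The case $\ell\ge3$.** Let $\omega$ be any unit vector of $C\cap V$. Put $V_0=V\cap\omega^\perp$ and $\delta=2^{-t/(8\ell)}$, and define
$$Q(r)=\{u\in V_0:\ |u|\le\delta,\ \omega+u\in r^{-1}Y\}.$$
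These compact convex sets contain $0$ and decrease as $r$ increases. The set $Y$ contains a fixed ball of $V$ and is stable under translation by positive multiples of $\omega$. Hence $Q(r)$ contains a ball of $V_0$ of radius $c/r$ whenever $r\ge\delta^{-2}$. In particular,
$$\operatorname{vol}Q(\delta^{-2})\ge c\,2^{-t/4}.$$

The cylinder $\{s\omega+ru:r\le s\le2r,\ u\in Q(r)\}$ lies in $Y$. Therefore $r^\ell\operatorname{vol}Q(r)\le M_0(3r)\le3^\ell M_0(r)$. Since $t$ is narrow and $\ell\ge3$,
$$\operatorname{vol}Q(2^t)\le K2^{-t/2}.$$

Put $\kappa=40^{8\ell}$. There is $r\in[\delta^{-2},2^t]$ with
$$\operatorname{vol}Q(r)\ge40^\ell\operatorname{vol}Q(\kappa r). \tag{A.1}$$
Otherwise, along the sequence $r=\delta^{-2}\kappa^j$, the volume would fall between $\delta^{-2}$ and $2^t$ by a factor of at most $40^\ell2^{t/8}$. This contradicts the two bounds above.

For a convex body $Q$ in $V_0$, Rogers and Shephard (1957) give $\operatorname{vol}(Q-Q)\le4^{\ell-1}\operatorname{vol}Q$. So (A.1) rules out the inclusion $Q(r)-Q(r)\subset10\{Q(\kappa r)-Q(\kappa r)\}$. There is thus a unit vector $e\in V_0$ along which the width $w$ of $Q(r)$ is at least ten times that of $Q(\kappa r)$. It follows that
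$$w\ge c/r,\qquad|e\cdot u'|\le w/10\quad\text{for all }u'\in Q(\kappa r). \tag{A.2}$$
After changing the sign of $e$ if necessary, halve a point of $Q(r)$ which is extreme in the direction $e$. This gives $u\in Q(r)$ with $|u|\le\delta/2$ and $w/4\le e\cdot u\le w/2$.

Take $R=rD$. Given $\rho$ and $x$, put $z=x+(\rho-\omega\cdot x)\omega$. By (3.4), $z$ lies in $C$ and satisfies (G1). Write $z_V=\rho(\omega+u_0)$. Again by (3.4), $|u_0|\le\delta/2$ and $|z_\perp|\le\rho/(\kappa r)$, so $u_0\in Q(\kappa r)$.

Since $u\in Q(r)$, there is $q\in C$ with $q_V=\rho(\omega+u)$ and $|q_\perp|\le2D$. Define
$$v=\frac{u-u_0}{|u-u_0|},\qquad\Lambda=\max\Big\{2,\frac{\rho|u-u_0|}{D}\Big\},\qquad s_0=\frac{\rho|u-u_0|}{\Lambda}.$$
Then $\Lambda\le\delta\rho\le2\delta R$. By (A.2), $\rho|u-u_0|\ge3\rho w/20\ge cD$. Hence $cD\le s_0\le D$, and (G2) holds.

To prove (G3), suppose that $p\in C$ satisfies $|p_\perp|\le\varepsilon D$ and $|T(p-q)_V|\le\varepsilon D$. Write $p_V=\rho'\omega+\rho u+b$, with $b\in V_0$. Since $D\le\delta\rho$ and $D\le K\rho w$,
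$$|\rho'-\rho|\le\varepsilon\rho,\qquad|b|\le\varepsilon D\Lambda\le2\varepsilon\delta\rho,$$
$$|e\cdot b|\le\varepsilon D(1+\Lambda|e\cdot v|)\le\varepsilon(3D+\rho w)\le K\varepsilon\rho w .$$
For a small fixed $\varepsilon$, the vector $u'=(\rho u+b)/\rho'$ therefore satisfies $|u'|\le\delta$ and $e\cdot u'>w/10$. It also satisfies $\omega+u'\in(\varepsilon D/\rho')Y\subset(\kappa r)^{-1}Y$. So $u'\in Q(\kappa r)$, which contradicts (A.2).

**[2] The case $\ell=2$, with $C$ semialgebraic and not invariant.** The sets $R^{-1}Y$ decrease to $C\cap V$. Quadratic growth therefore implies that $C\cap V$ has interior in the plane $V$.

Since $C$ is not invariant, there is $y\in Y\setminus C$. Choose a boundary ray of $C\cap V$ whose outer unit normal $e\in V$ satisfies $e\cdot y>0$, and let $\omega$ be its unit direction. For $a\ge0$, put
$$h(a)=\max\{s:a\omega+se\in Y\}.$$
Because $C\cap V$ is the recession cone of $Y$, the function $h$ is finite and nondecreasing, and $h(a)=o(a)$. Also $h(a)\ge e\cdot y$ for large $a$. Being semialgebraic, $h(a)$ is asymptotic to a positive multiple of $a^\beta$, with $0\le\beta<1$.

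We next replace $x$ by a point of its leaf whose norm is polynomial in $t$. The function
$$a\mapsto\sup_{\mu\in C,\ |\mu_\perp|\le a}\ \inf\{|\xi|:\xi\in\mu+V,\ \operatorname{dist}(\xi,C)\le1\}$$
is finite, because the relevant values $\mu_\perp$ can be covered by finitely many unit balls centered at such values. It is semialgebraic, hence polynomially bounded. Thus (3.4) gives $x_0\in x+V$ with $\operatorname{dist}(x_0,C)\le1$ and $|x_0|\le t^{n-1}$, for a fixed $n\ge3$.

Take $R=2^t$. Given $\rho$, put
$$z=x_0+(\rho-\omega\cdot x_0)\omega,\qquad v=e,\qquad h_0=h(\rho/D),\qquad\Lambda=\max(2,h_0).$$
Then (G1) holds, and $\Lambda\asymp h_0\le KR^\beta$, so $\Lambda$ lies in the required range. There is $q\in C$ with $q_V=\rho\omega+Dh_0e$ and $|q_\perp|\le D$.

Since $\beta<1$, there is a fixed $\varepsilon>0$ such that every $p\in C$ with $|p_\perp|\le\varepsilon D$ and $0\le\omega\cdot p\le2\rho$ satisfies
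$$e\cdot p\le\varepsilon D\,h\big(2\rho/(\varepsilon D)\big)\le Dh_0/4. \tag{A.3}$$
For such $p$, we have $|T(p-q)_V|\ge3Dh_0/(4\Lambda)\ge cD$. If instead $\omega\cdot p\notin[0,2\rho]$, then $|T(p-q)_V|\ge\rho\ge D$. This proves (G3), with a smaller constant.

Finally, apply (A.3) to the point of $C$ nearest to $z$. This gives $-t^{n-1}\le e\cdot z\le Dh_0/4+1$. Hence $s_0=(Dh_0-e\cdot z)/\Lambda$ lies in $[cD,t^n]$, which proves (G2). ∎
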